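# Federated Linear Contextual Bandits with User-level Differential Privacy: In the Long Run, Only δ Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what collaboration is worth to a fixed group of $M$ clients who play a linear contextual bandit for a long time under user-level $(\varepsilon,\delta)$-differential privacy (DP). In the framework of Huang et al. (2023), and under their diversity condition, we determine the optimal coefficient of $\log T$ in the regret at almost every parameter. The coefficient does not depend on $\varepsilon$, even when $\varepsilon$ grows at any rate $o(\log T)$. It is attained by publishing the statistics of a random $\delta$-fraction of the clients in the clear. For identical clients, central DP multiplies the optimal coefficient by exactly $(M+1)/(\delta M+1)$ when $\delta M$ is a positive integer, and interactive local DP multiplies it by $(1-(1-\delta)^M)/\delta$. Under pure DP, no algorithm improves on the coefficient of clients who never communicate. We also prove finite-horizon lower bounds, which improve the known privacy terms by a factor of at least $d\log T$.

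## 1 Introduction

Federated bandits let clients with a common reward model learn from one another. When the regret is logarithmic, the gain is large: $M$ identical clients who pool their data incur, to first order, the total regret of a single client.

Huang et al. (2023) brought *user-level* DP to this setting, so that the whole data stream of each client is protected. Their algorithm ROBIN satisfies central DP (CDP) and loses a factor $\tilde O(\max\{1,d\log T/(M\varepsilon^2)\})$ to privacy. Its guarantee needs $M\varepsilon\gtrsim\sqrt d\log^{1.5}T$, which eventually fails for any fixed federation. Their lower bounds for general algorithms, under CDP and local DP (LDP), give loss factors that do not grow with $T$. This suggests a question.

*If the clients and the privacy budget stay fixed while learning goes on, how much of the gain from collaboration survives, and which algorithm keeps the most?*

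There are three difficulties. First, a client may use its own data freely, so an error floor for private estimates does not bound its regret. Second, no single round is hard, because one private release can be far more accurate than any local estimate. Third, an exact answer must account for the events of probability $\delta$ and for their dependence across clients.

Our contributions are as follows.

First, we analyze RADIO, a $(0,\delta)$-private algorithm that discloses a random set of clients and shares nothing about the rest. We compute its regret coefficient exactly.

Second, we show that random disclosure is asymptotically optimal among all $(\varepsilon,\delta)$-private algorithms with $\varepsilon=o(\log T)$. This holds under both CDP and interactive LDP, for arbitrary heterogeneous context distributions and almost every parameter that satisfies the diversity condition. The reason is that any client who contributes a lasting share of another client's accuracy can be traced.

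Third, we prove finite-horizon bounds. On an explicit instance, the gain is at most a constant factor once $d\log T\gtrsim M^2\varepsilon^2$ under CDP, and once $d\log T\gtrsim M\varepsilon^2$ under LDP, provided $\delta$ is small.

**Table 1: Factor by which user-level privacy multiplies the regret.**

| Result | Constraint | Factor |
|---|---|---|
| ROBIN (Huang et al., 2023) | CDP | $\tilde O(\max\{1,\frac{d\log T}{M\varepsilon^2}\})$ |
| Huang et al. (2023) | CDP | $\Omega(\min\{M,\frac1{M\varepsilon^2}\})$ |
| Theorem 4.4 | CDP, $\delta\le M^{-2}$ | $\Omega(\min\{M,\frac{d\log T}{M\varepsilon^2}\})$ |
| Huang et al. (2023) | non-interactive LDP | $\Omega(\min\{M,\frac1\varepsilon\})$, with $\frac1{\varepsilon^2}$ if $\delta=0$ |
| Theorem 5.2 | LDP, $\delta\le M^{-1}$ | $\Omega(\min\{M,\frac{d\log T}{\varepsilon^2}\})$ |
| Corollary 4.3 | CDP, $T\to\infty$ | exactly $\frac{M+1}{\delta M+1}$ if $\delta M\in[M]$, and $M$ if $\delta=0$ |
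| Theorem 5.1 | LDP, $T\to\infty$ | exactly $\frac{1-(1-\delta)^M}{\delta}$ |

In the first five rows the baseline is $C_0d\log T$, where $C_0$ is the margin constant. ROBIN's bound has a further factor $\lambda_0^{-2}$, where $\lambda_0$ is the diversity constant. The earlier lower bounds assume $\delta=\tilde O(1/(M\sqrt T))$. The last two rows concern identical clients.

## 2 The Private Federated Bandits Framework

### 2.1 Notations

We write $[M]=\{1,\dots,M\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. A set of clients in a subscript denotes a sum, as in $\Sigma_A=\sum_{j\in A}\Sigma_j$. "Almost every" refers to Lebesgue measure on $\mathbb R^d$.

### 2.2 The Bandit Model

There are $M\ge2$ clients, a finite arm set $\mathcal A$, a feature map with $\|\phi(c,a)\|\le1$, and an unknown $\theta\in\mathbb R^d$. Round $t$ has three stages.

1. The server broadcasts a message $q_t$ based on earlier uploads.
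2. Client $i$ draws a context $c_{i,t}\sim\rho_i$ and coins $\omega_{i,t}$. It picks an arm as a function of these, its own history and $q_{\le t}$. We denote the arm's feature by $x_{i,t}$.
3. It observes $r_{i,t}=x_{i,t}^\top\theta+\eta_{i,t}$, where $\eta_{i,t}\sim N(0,1)$, and uploads a message $y_{i,t}$.

All draws are independent. The upload and broadcast channels may keep state and use their own independent coins. This covers the *with-memory* algorithms of Huang et al. (2023). Our lower bounds allow the algorithm to know every $\rho_i$.

Let $x^*(c,\theta)$ be a feature maximizing $\phi(c,a)^\top\theta$, with a fixed rule for ties. With expectations over $c\sim\rho_i$, define
$$F_i(\theta)=\mathbb E\max_a\phi(c,a)^\top\theta,\qquad g_i(\theta)=\mathbb E\,x^*(c,\theta),\qquad \Sigma_i(\theta)=\mathbb E\,x^*(c,\theta)x^*(c,\theta)^\top .$$
The function $F_i$ is convex and 1-Lipschitz, and $g_i$ is a subgradient of it.

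Let $\mathcal G_t$ contain everything observed by any party before the contexts of round $t$ are drawn, including $q_t$. The mean feature $m_{i,t}=\mathbb E[x_{i,t}\mid\mathcal G_t]$ is a function of client $i$'s history and $q_{\le t}$ only. The regret is
$$R_\theta(T)=\mathbb E_\theta\sum_{i\in[M]}\sum_{t\le T}\ell_{i,t},\qquad \ell_{i,t}=F_i(\theta)-m_{i,t}^\top\theta\ge0 .$$
We also use the following sums over $v<t$:
$$V_{i,t}=\sum x_{i,v}x_{i,v}^\top,\quad \bar V_{i,t}=\sum\mathbb E[x_{i,v}x_{i,v}^\top\mid\mathcal G_v],\quad Y_{i,t}=\sum x_{i,v}r_{i,v},\quad S_{i,t}=\sum x_{i,v}\eta_{i,v}.$$

### 2.3 User-level Differential Privacy

The dataset of client $i$ is the table $D_i=(c_{i,t},\omega_{i,t},(r_{i,t,a})_{a\in\mathcal A})_{t\le T}$. Only the reward of the pulled arm is ever read. Under $\mathbb P_\theta$ we set $r_{i,t,a}=\phi(c_{i,t},a)^\top\theta+\eta_{i,t}$.

**Definition 2.1 (CDP).** An algorithm is $(\varepsilon,\delta)$-CDP if, for all $D=(D_i)_i$ and $D'$ that differ in one client's table, and all events $O$,
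$$\mathbb P(q_{\le T}\in O\mid D)\le e^\varepsilon\,\mathbb P(q_{\le T}\in O\mid D')+\delta .$$

**Definition 2.2 (Interactive LDP).** An algorithm whose messages are finite bit strings is $(\varepsilon,\delta)$-LDP if the same inequality holds for $(q_{\le T},y_{j,\le T})$. This is required for every client $j$, every pair $D_j,D_j'$, and every rule that chooses the broadcasts from $j$'s earlier uploads.

*Remark 2.3.* Huang et al. (2023) state their definitions for fixed histories, actions included, and pass to reward tables in their lower-bound proofs. ROBIN satisfies Definition 2.1 by adaptive composition.

For $\delta>0$ the fixed-history reading is too weak. Suppose the server broadcasts $b$ random bits, and then publishes the history of every client whose first $b$ actions spell them. This is $(0,2^{1-b})$-private on fixed histories, yet it publishes everything when the clients cooperate.

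## 3 Algorithm Design and Analysis

### 3.1 Assumptions and Regret Coefficients

**Assumption 3.1 (Context diversity).** $\Sigma_i(\theta)\succ0$ for every $i$.

We call $\theta$ *regular* if it satisfies Assumption 3.1 and, for every $i$, the following two conditions.

* The maximizing feature is unique for $\rho_i$-almost every context.
* There is a matrix $H_i\succeq0$ such that, as $h\to0$,
$$\begin{aligned}g_i(\theta+h)&=g_i(\theta)+H_ih+o(\|h\|),\\ B_i(h):=F_i(\theta+h)-F_i(\theta)-g_i(\theta)^\top h&=\tfrac12h^\top H_ih+o(\|h\|^2).\end{aligned}\tag{1}$$

Almost every $\theta$ that satisfies Assumption 3.1 is regular. The first condition follows from Fubini's theorem, since for each context the ties lie on finitely many hyperplanes. The second is Alexandrov's theorem: at almost every point, a finite convex function has a second-order expansion and its subdifferential has the corresponding first-order expansion (Villani, 2009, Theorem 14.25).

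No margin condition is needed. The curvature $H_i$ takes the place of the margin constant, and it vanishes if the reward gaps are bounded away from zero.

For $J\subseteq[M]$, let
$$f_\theta(J)=\frac12\sum_{i\in[M]}\operatorname{tr}\big(H_i\,\Sigma_{J\cup\{i\}}^{-1}\big).$$
This is the Cramér–Rao cost when each client sees its own data and the data of $J$. It is nonincreasing in $J$. Let $\mathcal N_\delta$ be the set of laws $\nu$ on subsets of $[M]$ with $\nu(j\in J)\le\delta$ for all $j$. Let $\nu_\delta$ include each client independently with probability $\delta$. Define
$$c^{\rm C}_\delta(\theta)=\min_{\nu\in\mathcal N_\delta}\mathbb E_{J\sim\nu}f_\theta(J),\qquad c^{\rm L}_\delta(\theta)=\mathbb E_{J\sim\nu_\delta}f_\theta(J).$$

### 3.2 The RADIO Algorithm

The RAndom DIsclOsure algorithm RADIO($\nu$) needs neither the horizon nor the context distributions.

**Selection.** A set $J\sim\nu$ is drawn once. Under CDP the server draws it. Under LDP we take $\nu=\nu_\delta$, and each upload channel tosses its own coin.

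**Disclosure.** Let $\tilde V_{j,t}$ (symmetric) and $\tilde Y_{j,t}$ be rational roundings of $V_{j,t}$ and $Y_{j,t}$, with errors of norm at most $1/(2M)$. The broadcast $q_t$ lists them for all $j\in J$. Under LDP, the other clients upload only a null symbol.

**Decision.** If $\lambda_{\min}(V_{i,t})<t^{0.8}$, client $i$ explores by pulling a uniformly random arm. Otherwise it plays $x^*(c_{i,t},\hat\theta_{i,t})$, where
$$\hat\theta_{i,t}=(I+\tilde V_{A,t})^{-1}\tilde Y_{A,t},\qquad A=J\cup\{i\}.$$

### 3.3 Regret Analysis

**Theorem 3.2.** For $\nu\in\mathcal N_\delta$, RADIO($\nu$) is $(0,\delta)$-CDP, and RADIO($\nu_\delta$) is $(0,\delta)$-LDP. At every regular $\theta$,
$$\lim_{T\to\infty}\frac{R_\theta(T)}{\log T}=\mathbb E_{J\sim\nu}f_\theta(J).$$

*Proof of the privacy guarantee.* Use the same $J$ in the two runs being compared. If $j\notin J$, the broadcast does not depend on $D_j$, and in the local version neither do $j$'s uploads. This event has probability at least $1-\delta$. ∎

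The regret formula is proved in Appendix A.

## 4 Lower Bounds under CDP Constraint

Fix $M$, the bandit model and $\delta\in[0,1]$, and let $0\le\varepsilon_T=o(\log T)$.

**Theorem 4.1.** For each $T$, take any $(\varepsilon_T,\delta)$-CDP algorithm for horizon $T$. Let $(T_n)$ be any sequence of horizons with $\log T_n\ge n^2$. Then, for almost every $\theta$ satisfying Assumption 3.1,
$$\liminf_{n\to\infty}\frac{R_\theta(T_n)}{\log T_n}\ge c^{\rm C}_\delta(\theta).$$
If the algorithm does not depend on the horizon, the same bound holds for the limit inferior over all $T$.

*Proof sketch.* We measure the influence of client $j$ on client $i$ by correlating $i$'s decision errors with $j$'s reward noise over all time scales. On a typical run with logarithmic regret, the influences on $i$ add up to $H_i$. An independent copy of $j$'s table shows a non-negligible influence with probability $o(e^{-\varepsilon_T})$. By privacy, $j$ influences another client with probability at most $\delta+o(1)$. Finally, a run with set $J$ of influential clients has regret at least $(f_\theta(J)-o(1))\log T$. The full proof is in Appendix B.

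*Remark 4.2.* The bound is tight. The polytope $\mathcal N_\delta$ has finitely many vertices, and at each regular $\theta$, RADIO attains $c^{\rm C}_\delta(\theta)$ with one of them. For heterogeneous clients, the best vertex may depend on $\theta$.

Since $J\subseteq\{i\}$ with probability at least $1-(M-1)\delta$, we also have
$$c^{\rm C}_\delta(\theta)\ge(1-(M-1)\delta)\,f_\theta(\emptyset).$$
Here $f_\theta(\emptyset)$ is the coefficient of clients who never communicate. So in the usual regime $\delta\ll1/M$, almost none of the gain survives. Letting $\delta\downarrow0$ shows that none survives under Gaussian or concentrated DP with a fixed budget.

**Corollary 4.3 (Identical clients).** Suppose all $\rho_i$ are equal, and let $\kappa(\theta)=\frac12\operatorname{tr}(H_1\Sigma_1^{-1})$. Let $\varphi$ interpolate linearly the values $\varphi(0)=M$ and $\varphi(l)=\frac{M+1}{l+1}$ for $l\in[M]$. Then
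$$c^{\rm C}_\delta(\theta)=\varphi(\delta M)\,\kappa(\theta),$$
and a single version of RADIO attains this at every regular $\theta$. The non-private case $\delta=1$ gives $\kappa(\theta)$.

*Proof.* If $|J|=l\ge1$, then $f_\theta(J)=\kappa\,(1+\frac{M-l}{l+1})=\kappa\varphi(l)$. Also $f_\theta(\emptyset)=\kappa M$. The function $\varphi$ is decreasing and convex, its second difference at $1$ being $(M-2)/3$. Jensen's inequality gives $\mathbb E\varphi(|J|)\ge\varphi(\delta M)$. Equality holds when $|J|\in\{\lfloor\delta M\rfloor,\lceil\delta M\rceil\}$ has mean $\delta M$ and $J$ is uniform given its size. ∎

We next turn to finite horizons. A two-armed instance has *margin constant* $C_0$ if, for every $\Delta>0$, the reward gap is at most $\Delta$ with probability at most $C_0\Delta$.

**Theorem 4.4.** Let $d\ge2$ and $C_0\ge\sqrt d$. Put $k=d-1$ and $\tau=\lceil kC_0^2\rceil$, and for $T\ge\tau$ put $L_\tau=\sum_{t=\tau}^T1/t$. There is a family of two-armed instances with identical clients, $\|\theta\|\le1$, margin constant $C_0$ and $\Sigma_i\succeq I/(6d)$, on which every $(\varepsilon,\delta)$-CDP algorithm satisfies
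$$\sup_\theta R_\theta(T)\ \ge\ \frac{MC_0kL_\tau/\sqrt2}{1+\dfrac{40}{L_\tau}+8N\delta+\dfrac{8N(e^\varepsilon-1)^2}{kL_\tau}}\tag{2}$$
with $N=M^2$. For $\varepsilon\le1$, $\delta\le M^{-2}$ and $T\ge\tau^2$, this is
$$\Omega\Big(\min\Big\{M,\frac{d\log T}{M\varepsilon^2}\Big\}\,C_0d\log T\Big).$$

*Remark 4.5.* The factor $d\log T$ in ROBIN's privacy term is therefore necessary. The constant in (2) is also nearly sharp: on this family, isolated clients have coefficient at most $MC_0(k+3)/\sqrt2$. The proofs are in Appendix C.

## 5 Lower Bounds under LDP Constraint

Without a trusted server, the clients cannot coordinate which of them are disclosed. In the long run, this is the only difference between the two models.

**Theorem 5.1.** Theorem 4.1 holds for $(\varepsilon_T,\delta)$-LDP algorithms with $c^{\rm L}_\delta$ in place of $c^{\rm C}_\delta$. Hence the single algorithm RADIO($\nu_\delta$) is asymptotically optimal at almost every $\theta$ satisfying Assumption 3.1, even for heterogeneous clients.

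For identical clients and $\delta>0$, the coefficient is
$$c^{\rm L}_\delta(\theta)=M\kappa(\theta)\,\mathbb E\frac1{1+\mathrm{Bin}(M-1,\delta)}=\frac{1-(1-\delta)^M}{\delta}\,\kappa(\theta).$$

**Theorem 5.2.** For $(\varepsilon,\delta)$-LDP algorithms, (2) holds with $N=M$. For $\varepsilon\le1$, $\delta\le1/M$ and $T\ge\tau^2$, this is
$$\Omega\Big(\min\Big\{M,\frac{d\log T}{\varepsilon^2}\Big\}\,C_0d\log T\Big).$$

These theorems are proved in Appendices B and C.

## 6 Related Work

**Private bandits.** Huang et al. (2023) is the closest work and the source of the model. Dubey and Pentland (2020) and Zhou and Chowdhury (2023) study federated linear bandits with item-level privacy. For a single learner, item-level joint privacy adds only a term polylogarithmic in $T$ to the worst-case regret (Zhou, 2026). Distinctions like the one in Remark 2.3 are studied by Azize and Basu (2024) and Bun et al. (2026).

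**User-level DP.** Levy et al. (2021) and Kent et al. (2024) prove error floors for a single private estimate from a fixed number of users. George et al. (2022) give a continual mean estimator that matches single-release bounds up to logarithmic factors. In our problem such a factor decides whether collaboration helps at all. Cai et al. (2025) study a related cost of serving many scales at once, in adaptive density estimation.

**The role of δ.** Publishing random records is the folklore *name-and-shame* mechanism. Kamath et al. (2023) use it for unbiased mean estimation. For a fixed pair of inputs, $\delta$ can be read as a disclosure probability (Kairouz et al., 2015), and this extends to interactive mechanisms (Lyu, 2022). Step 6 of Appendix B is in this spirit and uses an argument on independent games like that of Maurer et al. (2007). We know of no earlier result in which name-and-shame attains an exact optimal regret coefficient.

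**Techniques.** Our tracing test adapts fingerprinting and score attacks (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2023) to a single run of an adaptive experiment. Appendix C uses the van Trees method (Gill and Levit, 1995), which was applied to bandits by Goldenshluger and Zeevi (2013) and to privacy by Barnes et al. (2020) and Cai et al. (2024). Logarithmic lower bounds at almost every parameter go back to Rissanen (1984). Our contribution concerns how privacy changes such an efficiency coefficient. The link between regret and the curvature of a support function appears in Huang et al. (2016). RADIO's eigenvalue test resembles that of Bastani et al. (2021).

## 7 Conclusions

For a fixed federation with diverse contexts, user-level private collaboration improves the coefficient of $\log T$ only as much as outright disclosure with probability $\delta$ does. Since disclosure is unacceptable in practice, we read this as a limitation: a lasting gain requires more clients or a privacy budget that grows with time. The exact coefficient for $\varepsilon=\Theta(\log T)$ remains open, and we have not given an algorithm that matches Theorem 5.2 at finite horizons.

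## A Proof of the Regret Formula for RADIO

Condition on $J$. The constants $C$, $c$ and $t_0$ depend only on the model and $\theta$, and $t_0$ is taken large enough. Let $\lambda=\min_i\lambda_{\min}(\Sigma_i)$ and $K=|\mathcal A|$. For client $i$, put $A=J\cup\{i\}$ and $G_t=I+\tilde V_{A,t}$. The rounding guarantees
$$\hat\theta_{i,t}-\theta=G_t^{-1}(S_{A,t}+b_t),\qquad \tfrac12I\preceq G_t-V_{A,t}\preceq\tfrac32I,\qquad\|b_t\|\le\tfrac12+\tfrac32\|\theta\|.\tag{3}$$

**Step 1: Show That Exploration Stops.**

Let $\sigma\ge t_0$ be the least time such that $\|S_{j,t}\|\le t^{0.6}$ and $\|V_{j,t}-\bar V_{j,t}\|\le t^{0.6}$ for all $j$ and all $t\ge\sigma$. Lemma D.2 and a union bound give $\mathbb P(\sigma>t)\le Ce^{-ct^{0.2}}$.

We claim that $\lambda_{\min}(V_{i,t})\ge(t/2)^{0.8}$ for $t\ge\sigma$. This is immediate if client $i$ was greedy in some round of $[t/2,t)$. Otherwise each of these rounds added at least $\Sigma_i/K$ to $\bar V_{i,t}$, and so
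$$\lambda_{\min}(V_{i,t})\ge(t/2-1)\lambda/K-t^{0.6}\ge t^{0.8}.$$

By (3), $\|\hat\theta_{i,t}-\theta\|\le Ct^{-0.2}$ for $t\ge\sigma$. The map $\Sigma_i(\cdot)$ is continuous at $\theta$, by uniqueness of the maximizer and dominated convergence. Hence every round $t\ge\sigma$, greedy or not, adds at least $\lambda I/(2K)$ to $\bar V_i$. For $t\ge2\sigma$ we obtain
$$\lambda_{\min}(V_{i,t})\ge\lambda t/(8K)\ge t^{0.8},$$
so all these rounds are greedy. Since $\Sigma_i(\hat\theta_{i,t})\to\Sigma_i$, it follows that $V_{i,t}/t\to\Sigma_i$ almost surely, for every $i$.

**Step 2: Compute the Regret of a Round.**

For $t\ge2\sigma$ and $h=\hat\theta_{i,t}-\theta$, (1) gives
$$\ell_{i,t}=F_i(\theta)-F_i(\theta+h)+g_i(\theta+h)^\top h=\tfrac12h^\top H_ih+o(\|h\|^2).$$
By (3) and Step 1,
$$\Big|\mathbf 1\{t\ge2\sigma\}\,t\ell_{i,t}-\frac1{2t}S_{A,t}^\top\Sigma_A^{-1}H_i\Sigma_A^{-1}S_{A,t}\Big|\le\xi_t\Big(1+\frac{\|S_{A,t}\|^2}t\Big),$$
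where $0\le\xi_t\le C$ and $\xi_t\to0$ almost surely. The last factor is bounded in $L^2$ by Lemma D.2, so the right side tends to zero in expectation.

Moreover, $\mathbb ES_{A,t}S_{A,t}^\top/t=\mathbb EV_{A,t}/t\to\Sigma_A$, and
$$t\,\mathbb E[\ell_{i,t}\mathbf 1\{t<2\sigma\}]\le2\|\theta\|\,t\,\mathbb P(\sigma>t/2)\to0 .$$
Thus $t\,\mathbb E\ell_{i,t}\to\frac12\operatorname{tr}(H_i\Sigma_A^{-1})$. Summing over $t$ and $i$, and averaging over $J$, proves Theorem 3.2. ∎

## B Proof of the Asymptotic Lower Bounds

*Outline.* Steps 1–4 apply to any algorithm and bound its regret in terms of a random set of influential clients. Steps 5 and 6 constrain the law of that set under CDP and LDP.

Put $L=\log T$ and $W=\{t\in\mathbb N:L^2\le t\le T\}$. For sequences $a,b$ of vectors indexed by $W$, define
$$[a,b]=\frac1L\sum_{t\in W}a_tb_t^\top,\qquad\|a\|_W^2=\operatorname{tr}[a,a].$$
Then $\|[a,b]\|\le\|a\|_W\|b\|_W$. Let
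$$e_{i,t}=m_{i,t}-g_i(\theta),\qquad s_{j,t}=S_{j,t}/t,\qquad s=s_{[M]},\qquad\Sigma=\Sigma_{[M]},\qquad\mathcal L=\sum_{i}\sum_{t\le T}\ell_{i,t}.$$
Limits are taken along $(T_n)$. The symbols $O(\cdot)$ and $o(\cdot)$ stand for deterministic bounds, which may depend on $\theta$.

**Step 1: Relate Regret to Decision Errors.**

For every $h$ we have $m_{i,t}^\top(\theta+h)\le F_i(\theta+h)$. This rearranges to
$$\ell_{i,t}\ge e_{i,t}^\top h-B_i(h)\qquad\text{for all }h\in\mathbb R^d.\tag{4}$$
At a regular $\theta$, (1) and the bound $B_i(h)\le2\|h\|$ give $B_i(h)\le C\|h\|^2$ for all $h$ and some $C>0$. Taking $h=e_{i,t}/(2C)$ yields
$$\|e_{i,t}\|^2\le4C\ell_{i,t}.\tag{5}$$

**Step 2: Remove a Null Set of Parameters.**

Define
$$\Lambda_t=I+V_{[M],t},\qquad\mu_t=\Lambda_t^{-1}Y_{[M],t},\qquad\zeta_t=\mu_t-\theta,\qquad u_{i,t}=m_{i,t}-g_i(\mu_t).$$
With $U_{i,t}=\sum_{v\in W,\,v\le t}u_{i,v}$, put
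$$Q_i=M\sum_{t\in W,\,t<T}\|U_{i,t}\|^2\|\Lambda_t^{-1}\|^2+\|U_{i,T}\|^2\operatorname{tr}\Lambda_T^{-1}.$$
Let $\mathcal B_T$ be the event that some $i$ has both $Q_i\le L^{1.1}$ and $\|[u_i,\zeta]\|\ge L^{-0.1}$.

**Lemma B.1.** $\mathbb P_\theta(\mathcal B_{T_n})\to0$ for almost every $\theta$.

*Proof.* In this proof only, draw $\theta\sim N(0,I)$. Actions and messages depend on $\theta$ only through observed rewards, so the posterior given $\mathcal G_t$ is $N(\mu_t,\Lambda_t^{-1})$.

The vectors $\xi_t=\mu_{t+1}-\mu_t$ for $t<T$, followed by $\xi_T=\theta-\mu_T$, are martingale differences. We have $\mathbb E[\|\xi_T\|^2\mid\mathcal G_T]=\operatorname{tr}\Lambda_T^{-1}$. For $t<T$, convexity of $X\mapsto\operatorname{tr}X^{-1}$ and the bound $\operatorname{tr}(\Lambda_{t+1}-\Lambda_t)\le M$ give
$$\mathbb E[\|\xi_t\|^2\mid\mathcal G_t]=\mathbb E[\operatorname{tr}\Lambda_t^{-1}-\operatorname{tr}\Lambda_{t+1}^{-1}\mid\mathcal G_t]\le M\|\Lambda_t^{-1}\|^2 .$$

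Since $\zeta_t=-\sum_{v=t}^T\xi_v$, we have
$$L[u_i,\zeta]=-\sum_{t\in W}U_{i,t}\xi_t^\top .$$
Each $U_{i,t}$ is $\mathcal G_t$-measurable. So this is a martingale whose conditional variances, in Frobenius norm, are bounded by the corresponding terms of $Q_i$, which are also $\mathcal G_t$-measurable.

Stop the martingale just before the sum of these terms exceeds $L^{1.1}$. Chebyshev's inequality then gives $\mathbb P(\mathcal B_T)\le ML^{1.1}/L^{1.8}$. Along $(T_n)$ this is at most $Mn^{-1.4}$. By Tonelli's theorem, $\sum_n\mathbb P_\theta(\mathcal B_{T_n})<\infty$ for almost every $\theta$. ∎

From now on, fix a regular $\theta$ for which the conclusion of Lemma B.1 holds.

**Step 3: Show That the Influences Add Up to the Curvature.**

**Lemma B.2.** There are events $\mathcal E_T$ with $\mathbb P_\theta(\mathcal E_T)\to1$ such that, on $\mathcal E_T\cap\{\mathcal L\le f_\theta(\emptyset)L\}$, for all clients $i,j,l$:

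1. $\max_{t\in W}\|s_{j,t}\|=o(1)$ and $\|e_i\|_W=O(1)$;
2. $[s_j,s_l]=\mathbf 1\{j=l\}\Sigma_j+o(1)$;
3. $\sum_j[e_i,s_j]=H_i+o(1)$.

*Proof.* The process $X_t=S_{j,t}S_{l,t}^\top-\mathbf 1\{j=l\}V_{j,t}$ is a martingale, and $\mathbb E\|X_t\|_F^2=O(t^2)$ by Lemma D.2. Hence
$$\mathbb E\Big\|\sum_{t\in W}\frac{X_t}{t^2}\Big\|_F^2\le2\sum_{v\le t\le T}\frac{\mathbb E\|X_v\|_F^2}{v^2t^2}=O(L).$$
Let $\mathcal E_T$ be the event that $\mathcal B_T$ does not occur and that, for all $j,l$, each of
$$\Big\|\frac1L\sum_{t\in W}\frac{X_t}{t^2}\Big\|,\qquad\max_{t\in W}\|s_{j,t}\|,\qquad\max_{t\in W}\frac{\|V_{j,t}-\bar V_{j,t}\|}t$$
is at most $L^{-1/4}$. The first bound fails with probability $O(L^{-1/2})$. By the fourth moments in Lemma D.2, the other two fail with probability $O(L\sum_{t\ge L^2}t^{-2})=O(1/L)$. So $\mathbb P_\theta(\mathcal E_T)\to1$, and part 1 follows from (5).

For part 2, let $p_j(\Delta)$ be the $\rho_j$-probability that some feature other than $x^*(c,\theta)$ has reward gap at most $\Delta$. By regularity, $p_j(\Delta)\to0$ as $\Delta\to0$. Markov's inequality gives
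$$\mathbb P\big(x_{j,v}\ne x^*(c_{j,v},\theta)\mid\mathcal G_v\big)\le p_j(\Delta)+\ell_{j,v}/\Delta .$$
With $\Delta=L^{-1/2}$, uniformly over $t\in W$,
$$\|\bar V_{j,t}/t-\Sigma_j\|\le2p_j(\Delta)+\frac{2\mathcal L}{t\Delta}+\frac1t=o(1).$$
Thus $V_{j,t}/t=\Sigma_j+o(1)$ uniformly on $W$. Since $\sum_{t\in W}1/t=(1+o(1))L$, part 2 follows from the bound on $\sum_t X_t/t^2$.

For part 3, note that $\zeta_t=(\Lambda_t/t)^{-1}(s_t-\theta/t)$, and that $\Lambda_t/t=\Sigma+o(1)$ uniformly on $W$. As $\|s\|_W=O(1)$, we get
$$\max_{t\in W}\|\zeta_t\|=o(1),\qquad\|\zeta-\Sigma^{-1}s\|_W=o(1).$$
We have $e_{i,t}-u_{i,t}=g_i(\theta+\zeta_t)-g_i(\theta)$, so (1) gives
$$\|e_i-u_i-H_i\Sigma^{-1}s\|_W=o(1).\tag{6}$$

In particular $\|u_i\|_W=O(1)$. Now use $\|\Lambda_t^{-1}\|=O(1/t)$, Hardy's inequality (Lemma D.1), and $\|U_{i,T}\|^2\le TL\|u_i\|_W^2$. Together they give $Q_i=O(L)$, which is below $L^{1.1}$ for large $T$.

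Since $\mathcal B_T$ does not occur, $[u_i,\zeta]=o(1)$. Therefore $[u_i,s]=[u_i,\zeta]\Sigma+o(1)=o(1)$. By (6) and part 2,
$$[e_i,s]=H_i\Sigma^{-1}[s,s]+o(1)=H_i+o(1).\qquad∎$$

**Step 4: Trace the Influential Clients.**

Given any broadcast sequence $q$, the table $D_i$ determines all actions of client $i$. We can therefore regard $e_i$ and $s_i$ as functions of $(D_i,q)$, even when $q$ was generated from other data.

Let $\beta=\varepsilon_T+2\sqrt L=o(L)$. Put $\psi_j(D,q)=1$ if, for some $i\ne j$, some entry of $[e_i,s_j]$ exceeds $\sqrt{8\beta/L}\,\|e_i\|_W$ in absolute value. Otherwise put $\psi_j(D,q)=0$. In the actual run, let
$$J=\{j:\psi_j(D,q_{\le T})=1\}.$$

**Lemma B.3.** Let $D'$ be an independent copy of $D$, and let $q^{(j)}$ be the broadcast of a run in which $D_j'$ replaces $D_j$. Then
$$\mathbb P_\theta\big(\psi_j(D,q^{(j)})=1\big)\le2Md^2e^{-\beta}.$$

*Proof.* Condition on $q^{(j)}$ and $(D_i)_{i\ne j}$. This fixes $e_i$ for $i\ne j$ and leaves the law of $D_j$ unchanged. Entry $(a,b)$ of $L[e_i,s_j]$ equals
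$$\sum_vw_v\,x_{j,v}^{(b)}\,\eta_{j,v},\qquad w_v=\sum_{t\in W,\,t>v}\frac{e_{i,t}^{(a)}}t .$$
By Lemma D.1, $\sum_vw_v^2\le4L\|e_i\|_W^2$. Each $x_{j,v}$ has norm at most 1 and is determined before $\eta_{j,v}$ is read. So the sum is sub-Gaussian with variance proxy $4L\|e_i\|_W^2$. It exceeds $\sqrt{8\beta L}\,\|e_i\|_W$ in absolute value with probability at most $2e^{-\beta}$. A union bound over $i,a,b$ finishes the proof. ∎

**Lemma B.4.** $R_\theta(T)/L\ge\mathbb E_\theta f_\theta(J)-o(1)$.

*Proof.* It suffices to show that $\mathcal L/L\ge f_\theta(J)-o(1)$ on $\mathcal E_T$. This is clear if $\mathcal L>f_\theta(\emptyset)L$. Otherwise Lemma B.2 applies.

Fix $i$ and let $A=J\cup\{i\}$. For $j\notin A$ we have $[e_i,s_j]=O(\sqrt{\beta/L})=o(1)$. Hence $[e_i,s_A]=H_i+o(1)$.

Inequality (4) holds for all $h$ at once, so we may take $h_t=\Sigma_A^{-1}s_{A,t}$. Then $\max_{t\in W}\|h_t\|=o(1)$ and
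$$[e_i,h]=H_i\Sigma_A^{-1}+o(1),\qquad[h,h]=\Sigma_A^{-1}+o(1).$$
By (1) and (4),
$$\frac1L\sum_{t\in W}\ell_{i,t}\ge\operatorname{tr}[e_i,h]-\tfrac12\operatorname{tr}(H_i[h,h])-o(1)=\tfrac12\operatorname{tr}(H_i\Sigma_A^{-1})-o(1).$$
Summing over $i$ proves the lemma. ∎

**Step 5: Conclude under CDP.**

For fixed $D$ and $D'$, apply Definition 2.1 to the set $\{q:\psi_j(D,q)=1\}$. Averaging over $D,D'$ and using Lemma B.3 gives
$$\mathbb P_\theta(j\in J)\le\delta+2Md^2e^{\varepsilon_T-\beta}=\delta+o(1).$$
Every limit point of the laws of $J$ thus lies in $\mathcal N_\delta$. Lemma B.4 now gives the first claim of Theorem 4.1.

If the algorithm does not depend on the horizon, take $T_n=\lceil e^{n^2}\rceil$. For $T_n\le T<T_{n+1}$ we have $R_\theta(T)/\log T\ge R_\theta(T_n)/\log T_{n+1}$, and $\log T_{n+1}/\log T_n\to1$. This gives the second claim. ∎

**Step 6: Conclude under LDP.**

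Fix $D$ and $D'$. Let $p_j(y_{j,t}\mid q_{\le t},y_{j,<t})$ be the law of client $j$'s next upload when its table is $D_j$. Let $P_j$ be the product of these probabilities over $t\le T$, and define $P'_j$ in the same way from $D'_j$. The channels have independent coins, so a full transcript has probability $P_0\prod_jP_j$, where $P_0$ is the server's factor.

Put $\Gamma=e^{\varepsilon_T+\sqrt L}$ and $J^+=\{j:P_j>\Gamma P_j'\}$. We show that $J^+$ contains $J$ with high probability, and that it is no more useful than an independent sample of clients.

On the event $j\notin J^+$, the probability of a transcript is at most $\Gamma$ times its probability with $D_j'$ in place of $D_j$. Averaging over $D,D'$ and using Lemma B.3,
$$\mathbb P_\theta(j\in J\setminus J^+)\le2Md^2\,\Gamma e^{-\beta}=o(1).\tag{7}$$

Next, keep $D,D'$ fixed and consider any rule for choosing the broadcasts. The event $j\in J^+$ has probability at most $1/\Gamma$ under $D'_j$. By Definition 2.2, its probability under $D_j$ is at most $\delta'=\min\{1,\delta+e^{-\sqrt L}\}$.

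Define $w_j$ by backward induction on the partial transcripts $z=(q_{\le t},y_{j,\le t})$ that are possible under $D_j$. At $t=T$ let $w_j=\mathbf 1\{j\in J^+\}$, and for $t<T$ let
$$w_j(z)=\sup_q\sum_yp_j(y\mid z,q)\,w_j(z,q,y).$$
Choosing near-maximizing broadcasts defines a rule under which $j\in J^+$ has probability arbitrarily close to $w_j(\emptyset)$. Hence $w_j(\emptyset)\le\delta'$.

For $p\in[0,1]^M$, let $\bar f(p)$ be the mean of $f_\theta$ on a set that contains each $j$ independently with probability $p_j$. This function is affine and nonincreasing in each coordinate. Let $\mathbf w_t$ be the vector of the values $w_j$ after round $t$ of the actual run.

Given all messages up to and including $q_{t+1}$, the next uploads are independent, by the product formula above. The conditional mean of $\mathbf w_{t+1}$ is at most $\mathbf w_t$ in every coordinate. So $\bar f(\mathbf w_t)$ is a submartingale, and
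$$\mathbb E[f_\theta(J^+)\mid D,D']=\mathbb E[\bar f(\mathbf w_T)\mid D,D']\ge\bar f(\delta',\dots,\delta')=c^{\rm L}_\delta(\theta)-o(1).$$
By (7) and the monotonicity of $f_\theta$, we get $\mathbb E_\theta f_\theta(J)\ge c^{\rm L}_\delta(\theta)-o(1)$. Lemma B.4 and the last paragraph of Step 5 prove Theorem 5.1. ∎

## C Proof of the Finite-Horizon Lower Bounds

### C.1 The Hard Instance

Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^d$. A context is a pair $(U,\iota)$, uniform on $[-1,1]\times[k]$. The two features are $\pm z$, where $z=(U\mathbf e_0+\mathbf e_\iota)/\sqrt2$. The parameter is $\theta=(r,\vartheta)$, with $r=1/C_0$ and $\vartheta\in(-r,r)^k$.

Then $\|\theta\|\le1$ and $\Sigma_i=\operatorname{diag}(\frac16,\frac1{2k}I_k)$. The reward gap is $\sqrt2\,|rU+\vartheta_\iota|$, so the instance has margin constant $C_0$. With $\gamma=C_0/(\sqrt2k)$,
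$$F_i(r,v)=\frac1{\sqrt2k}\sum_{a\in[k]}\mathbb E|rU+v_a|\le\frac r{2\sqrt2}+\frac\gamma2\|v\|^2\qquad(v\in\mathbb R^k),\tag{8}$$
with equality on $[-r,r]^k$. Differentiating twice, and recalling that $\gamma=1/(\sqrt2kr)$, gives
$$\kappa(\theta)=\frac{C_0}{\sqrt2}\Big(k+\frac{3\|\vartheta\|^2}{kr^2}\Big)\le\frac{C_0(k+3)}{\sqrt2},$$
as stated in Remark 4.5.

In this appendix we fill the table with the rewards $\pm(z^\top\theta+\eta)$. This does not change the law of the run, since only one entry per round is read. Privacy still applies, since it holds for all tables.

### C.2 Proof of Theorems 4.4 and 5.2

**Step 1: Reduce to Estimation.**

Fix a client $i$. Let $\hat\vartheta_t$ consist of the last $k$ coordinates of $m_{i,t}/\gamma$. For $v\in\mathbb R^k$ we have $m_{i,t}^\top(r,v)\le F_i(r,v)$. Taking $v=\hat\vartheta_t$ and using (8) gives
$$\ell_{i,t}\ge\frac\gamma2\|\hat\vartheta_t-\vartheta\|^2 .\tag{9}$$

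**Step 2: Add the van Trees Identities over Time.**

Draw $\vartheta$ from the density $\Pi(v)=\prod_ar^{-1}\cos^2(\pi v_a/2r)$ on $(-r,r)^k$. It satisfies $\mathbb E\|\nabla\log\Pi(\vartheta)\|^2=k\pi^2/r^2$. The score in $\vartheta$ of client $j$'s data before round $t$ is
$$S'_{j,t}=\frac1{\sqrt2}\sum_{v<t}\mathbf e_{\iota_{j,v}}\eta_{j,v}\in\mathbb R^k .$$
The estimate $\hat\vartheta_t$ is bounded and depends only on coins and on data from rounds before $t$. Since $\Pi$ vanishes on the boundary, integration by parts gives
$$\mathbb E\Big\langle\hat\vartheta_t-\vartheta,\ \nabla\log\Pi(\vartheta)+\sum_jS'_{j,t}\Big\rangle=k .$$

We now work in the Euclidean space of sequences indexed by $\tau\le t\le T$. Put
$$\epsilon=(\hat\vartheta_t-\vartheta)_t,\qquad s_0=(\nabla\log\Pi(\vartheta)/t)_t,\qquad s_j=(S'_{j,t}/t)_t .$$
Dividing the identity by $t$ and summing gives
$$\mathbb E\Big\langle\epsilon,\sum_{j=0}^Ms_j\Big\rangle=kL_\tau.\tag{10}$$

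Given $\vartheta$, the vectors $s_1,\dots,s_M$ are independent and centered, and $s_j$ is a function of $D_j$. For $j\ge1$ and fixed $w$, direct computation and Lemma D.1 give
$$\mathbb E\|s_0\|^2\le\frac{2k\pi^2}{r^2\tau}\le20,\qquad\mathbb E[\|s_j\|^2\mid\vartheta]\le\frac{L_\tau}2,\qquad\mathbb E[\langle w,s_j\rangle^2\mid\vartheta]\le\frac2k\|w\|^2 .$$
The last bound does not grow with $T$. It is what lets us charge the privacy budget only once for all time scales.

**Step 3: Apply the Privacy Constraint.**

Let $Z$ be the broadcast sequence under CDP, and the sequence of all messages under LDP. For $j\ne i$, put $\bar s_j=\mathbb E[s_j\mid\vartheta,D_i,Z]$. Given $\vartheta$, the channel $D_j\mapsto(D_i,Z)$ is $(\varepsilon,\delta)$-DP. Lemma D.3 gives
$$\mathbb E\|\bar s_j\|^2\le\Xi:=\frac{4(e^\varepsilon-1)^2}k+4\delta L_\tau .$$

Under CDP, the triangle inequality gives $\mathbb E\|\sum_{j\ne i}\bar s_j\|^2\le M^2\,\Xi$.

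Under LDP, the product formula for transcripts shows that the tables are independent given $(\vartheta,Z)$. Hence $\mathbb E\langle\bar s_j,\bar s_l\rangle=\mathbb E\langle s_j,s_l\rangle=0$ for distinct $j,l\ne i$, and the bound improves to $M\Xi$.

The vectors $\epsilon$, $s_0$ and $s_i$ are functions of $(\vartheta,D_i,Z)$. So in (10) we may replace $s_j$ by $\bar s_j$ for every client $j\ne i$. For the same reason, $s_0$, $s_i$ and $\sum_{j\ne i}\bar s_j$ are mutually orthogonal in $L^2$. The Cauchy–Schwarz inequality yields
$$\mathbb E\|\epsilon\|^2\ge\frac{k^2L_\tau^2}{20+L_\tau/2+N\Xi}.$$
Using (9) and summing over $i$ proves (2). The simplified bounds follow because $\frac12\log T\le L_\tau\le\log T$ when $T\ge\tau^2$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Hardy's inequality and its dual).** For any finitely supported sequence of vectors $(a_t)_{t\ge1}$,
$$\sum_t\Big\|\frac1t\sum_{v\le t}a_v\Big\|^2\le4\sum_t\|a_t\|^2,\qquad\sum_{v\ge1}\Big\|\sum_{t>v}\frac{a_t}t\Big\|^2\le4\sum_t\|a_t\|^2 .$$

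**Lemma D.2.** For any algorithm, each entry of $S_{j,t}$ and of $V_{j,t}-\bar V_{j,t}$ exceeds $y>0$ in absolute value with probability at most $2e^{-y^2/(2t)}$. In particular, its fourth moment is at most $16t^2$.

*Proof.* Each entry is a martingale with conditionally 1-sub-Gaussian increments. For the matrix, this is Hoeffding's lemma for variables in $[-1,1]$. Integrating the tail gives the moment bound. ∎

**Lemma D.3.** Let $Y$ be the output of a channel that is $(\varepsilon,\delta)$-DP for every pair of inputs, applied to a random input $X$. Let $s=s(X)$ be a centered vector with $\mathbb E\|s\|^2\le a$ and $\mathbb E\langle w,s\rangle^2\le b\|w\|^2$ for all $w$. Then
$$\big(\mathbb E\|\mathbb E[s\mid Y]\|^2\big)^{1/2}\le(e^\varepsilon-1)\sqrt b+2\sqrt{\delta a}.$$

*Proof.* Let $P_x$ be the law of $Y$ given $X=x$, and let $Q$ be the marginal law of $Y$. Define the measure
$$R_x=(P_x-e^\varepsilon Q)_++(e^{-\varepsilon}Q-P_x)_+ .$$
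By privacy, $R_x$ has mass at most $2\delta$. Also $R_x\le P_x+Q$ and $|P_x-Q|\le(e^\varepsilon-1)Q+R_x$.

Let $w(y)=\mathbb E[s\mid Y=y]$ and $\alpha^2=\mathbb E\|w(Y)\|^2$. Since $s$ is centered,
$$\alpha^2=\mathbb E\int\langle w,s(X)\rangle\,d(P_X-Q)\le(e^\varepsilon-1)\,\mathbb E\int|\langle w,s(X)\rangle|\,dQ+\mathbb E\int\|w\|\,\|s(X)\|\,dR_X .$$
By Cauchy–Schwarz, the first term is at most $(e^\varepsilon-1)\sqrt b\,\alpha$ and the second is at most $\sqrt{2\alpha^2}\sqrt{2\delta a}$. If $\alpha>0$, dividing by $\alpha$ proves the claim, and otherwise it is trivial. ∎
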